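# GLOBAL CONVERGENCE OF INEXACT JACOBI–DAVIDSON WITH MINIMAL BACKWARD ERROR EXTRACTION FOR THE POLYNOMIAL EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Jacobi–Davidson method converges from every starting vector, for every square matrix polynomial, provided that the refined extraction also minimizes the backward error over the target. For degree $l$, it suffices to try $l+3$ explicit targets. The correction equation, in homogeneous form, may be solved with any tolerance $\eta<1$, and a restart only has to retain the current vector. In exact arithmetic, the relative backward error after $k$ outer steps is at most $\sqrt{13/k}\,/(1-\eta^2)$, whatever the order, degree, and conditioning of the problem. The exponent $1/2$ is sharp when the method is restarted with one vector after any fixed number of steps. For a regular polynomial with semisimple eigenvalues, the convergence is linear from the first step. The eigenvalue found may be infinite, and need not be the one closest to the initial target.

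**AMS subject classifications.** 65F15, 65F50.

**Key words.** Polynomial eigenvalue problem, Jacobi–Davidson, global convergence, refined Rayleigh–Ritz, inexact solves, backward error, restarting.

## 1. Introduction: Jacobi–Davidson for the polynomial eigenvalue problem

Let $A_0,\dots,A_l$ be complex $n\times n$ matrices, $l\ge1$, and consider
$$p(\lambda)x=(\lambda^lA_l+\dots+\lambda A_1+A_0)x=0. \tag{1.1}$$
The Jacobi–Davidson method [1, 2] extracts a pair $(\theta,u)$, $\|u\|=1$, from a search space $\mathcal U$. It then expands $\mathcal U$ by an approximate solution $s\perp u$ of the correction equation
$$\Big(I-\frac{p'(\theta)uv^*}{v^*p'(\theta)u}\Big)p(\theta)s=-p(\theta)u, \tag{1.2}$$
where $v\perp p(\theta)u$ is a test vector.

Hochstenbach and Sleijpen [3] introduced harmonic and refined extractions for (1.1). They observed that the refined extraction is valuable when $\mathcal U$ is poor, but that its target has to move. They also proved that the convergence is asymptotically quadratic with exact solves, and linear if the inner tolerance is below the reciprocal of a condition number [3, Props. 6.2 and 6.3]. Both propositions assume that the method converges, and that the limit is a simple eigenvalue. This leaves the basic question open: *how should the target move so that the method converges at all?*

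Global results are known for the Rayleigh quotient iteration on normal matrices [4] and for Jacobi–Davidson on symmetric matrices [5]. Without such structure, the Rayleigh quotient iteration can fail on an open set [6], and (1.2) can be unsolvable or cause stagnation [7]. Parlett's alternating iteration [4] has monotone residuals, but they need not tend to zero. For nonlinear eigenproblems, the analyses of inexact Jacobi–Davidson [8] and of NLFEAST [9] are local. The global theory of inexact Newton methods [10] requires a nonsingular Jacobian at a limit point, and singular Jacobians are exactly the obstacle here.

For the standard eigenproblem there are other algorithms with global guarantees, such as homotopy methods [11] and the shift strategies of Banks, Garza-Vargas, and Srivastava [12]. The latter have a better dependence on the accuracy than our general bound. They use specially designed shifts, accurate solves, and a random perturbation or a bound on the eigenvector condition number. Our subject is Jacobi–Davidson itself, with one inexact correction per step.

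We answer the question above by choosing the target according to the backward error. The main result, Theorem 4.2, is
$$\zeta_{k+1}^{-2}\ \ge\ \zeta_k^{-2}+\tfrac1{13}(1-\eta^2)^2, \tag{1.3}$$
where $\zeta_k$ is the backward error in step $k$, $p$ is scaled to norm at most one, and $\eta<1$ is the inner tolerance. No other assumption on $p$ or on the starting pair is made. We know of no published global convergence theorem for Jacobi–Davidson in this generality, even for $l=1$.

The reason for (1.3) is as follows. When the correction equation is nearly singular, the correction is long and the Newton step is useless. But then the normalizing factors of the backward error grow to second order along *every* complex multiple of the correction, while the residual is holomorphic. An average over a circle turns this into descent. The idea is related to Argand's proof of the fundamental theorem of algebra, and to the treatment of critical points of scalar polynomials in [13].

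Section 2 introduces the backward error and the inner stopping criterion, and Section 3 the extraction. Section 4 proves global convergence, Section 5 gives faster rates under conditions on the spectrum, and Section 6 shows that the general rate is sharp. We conclude in Section 7. Throughout, arithmetic is exact and we count outer steps.

## 2. Backward errors and the correction equation

We use homogeneous coordinates, as in [14, 15]. Write $P(a,b)=\sum_j a^jb^{l-j}A_j$, and represent $\theta\in\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ as $a/b$ with $|a|^2+|b|^2=1$. We assume the scaling
$$|||p|||:=\max_{|a|^2+|b|^2=1}\|P(a,b)\|\le1,$$
where $\|\cdot\|$ is the Euclidean norm or its induced norm. The method below does not depend on this scaling. Define
$$\zeta(\theta,u):=\frac{\|P(a,b)u\|}{\|u\|}=\frac{\|p(\theta)u\|}{(1+|\theta|^2)^{l/2}\|u\|}\le 1,$$
where the second expression is for finite $\theta$.

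A rotation of the Riemann sphere moves $\theta$ to the origin. Put
$$p_\theta(z):=P(a+\bar bz,\ b-\bar az)=\sum_{j=0}^lz^jP_j,\qquad \theta\oplus z:=\frac{a+\bar bz}{b-\bar az}.$$
Since $|a+\bar bz|^2+|b-\bar az|^2=1+|z|^2$, we have
$$\|p_\theta(z)\|\le(1+|z|^2)^{l/2},\qquad \zeta(\theta\oplus z,x)=\frac{\|p_\theta(z)x\|}{(1+|z|^2)^{l/2}\|x\|}. \tag{2.1}$$
A change of phase of $(a,b)$ only changes the phases of $z$ and of the $P_j$, and is immaterial. For finite $\theta$ and $b>0$,
$$P_0=b^lp(\theta),\qquad P_1=b^l\big((1+|\theta|^2)p'(\theta)-l\bar\theta p(\theta)\big). \tag{2.2}$$

For a unit vector $u$, let $r=P_0u$, so that $\|r\|=\zeta(\theta,u)$. Subtracting $ru^*$ from $p_\theta$ makes $(\theta,u)$ an eigenpair, and no smaller perturbation does so. Hence $\zeta$ is the backward error in the norm $|||\cdot|||$. The backward error for absolute perturbations used in [3] is at most $2^{l/2}\zeta$.

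**DEFINITION 2.1.** Let $0\le\eta<1$. An *$\eta$-correction* at $(\theta,u)$ is a nonzero triple $(s,\alpha,\beta)$, with $s\perp u$ and $\alpha,\beta\in\mathbb C$, such that
$$\|P_0s+\alpha P_1u+\beta r\|\le\eta\,\|r\|\,\big(|\beta|^2+\|s\|^2+l|\alpha|^2\big)^{1/2}. \tag{2.3}$$

For $\beta=1$, this is implied by the usual requirement that the inner residual be at most $\eta\|r\|$. Allowing $\beta=0$ covers singular correction equations.

**PROPOSITION 2.2.**

*(a) A $0$-correction always exists. If $P_0$ is nonsingular, it is unique up to scaling, and $\operatorname{span}(u,s)=\operatorname{span}(u,P_0^{-1}P_1u)$.*

*(b) Let $\theta$ be finite. If $s\perp u$ solves (1.2) with relative residual at most $\eta\,(1+l|\theta|^2)^{-1/2}$, then $s$ is part of an $\eta$-correction.*

*Proof.* (a) There are $n$ homogeneous equations in $n+1$ unknowns. If $P_0$ is nonsingular, they read $s+\beta u=-\alpha P_0^{-1}P_1u$.

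(b) The residual of (1.2) has the form $p(\theta)s+\tilde\alpha p'(\theta)u+p(\theta)u$. By (2.2), $b^l$ times this vector equals $P_0s+\alpha P_1u+\beta r$, where $\alpha=\tilde\alpha/(1+|\theta|^2)$ and $\beta=1+l\bar\theta\alpha$. Cauchy–Schwarz gives
$$1=|\beta-l\bar\theta\alpha|\le(1+l|\theta|^2)^{1/2}(|\beta|^2+l|\alpha|^2)^{1/2},$$
and (2.3) follows. □

## 3. Refined Rayleigh–Ritz with a moving target

The refined Ritz vector [16, 3] for a target $\tau$ minimizes $\zeta(\tau,x)$ over $x\in\mathcal U$. The *minimal backward error extraction* minimizes over $\tau\in\widehat{\mathbb C}$ as well. For pencils, this is a minimal perturbation problem of the type studied in [17]. The following finite substitute is enough for our purposes.

Let $r\neq0$, write $\zeta=\|r\|$ and $\omega=1-\eta^2$, and scale an $\eta$-correction so that
$$|\beta|^2+\|s\|^2+l|\alpha|^2=1. \tag{3.1}$$
Define the vector polynomials
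$$R(t):=p_\theta(\alpha t)(u+ts),\qquad G(t):=(1+\beta t)R(t)=\sum_{j=0}^{l+2}t^jG_j .$$
The first two coefficients are the outer and the inner residual:
$$G_0=r,\qquad G_1=P_0s+\alpha P_1u+\beta r,\qquad \|G_1\|\le\eta\zeta. \tag{3.2}$$
Put
$$B^2:=\sum_{j\ge2}\|G_j\|^2,\qquad h:=\min\Big\{\frac12,\ \sqrt{\frac\omega2}\,\frac\zeta B\Big\}, \tag{3.3}$$
with $h=1/2$ if $B=0$. The *trial pairs* are
$$(\theta\oplus\alpha t,\ u+ts),\qquad t=h\,e^{2\pi ij/(l+3)},\quad j=0,\dots,l+2. \tag{3.4}$$
If $\beta\ne0$, we call the pair with $t=1/\beta$ the *Newton pair*.

An extraction is *admissible* if its backward error is at most that of every trial pair. Suppose that $\mathcal U$ contains $u$ and $s$. Then the minimal backward error extraction is admissible. So is the best of the refined Ritz pairs for the $l+3$ targets in (3.4), and one may add harmonic Ritz values or any other targets to this list. Only the products $A_j\mathcal U$ are needed, and no further linear systems are solved.

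**Algorithm 1** (Jacobi–Davidson with an admissible extraction)

*Input:* a unit vector $u_0$, an initial target $\theta_0$, and a tolerance $\eta\in[0,1)$.

For $k=0,1,2,\dots$

1. Stop if $\zeta_k:=\zeta(\theta_k,u_k)=0$.
2. Compute an $\eta$-correction $(s,\alpha,\beta)$ at $(\theta_k,u_k)$.
3. Choose any search space $\mathcal U_{k+1}$ that contains $u_k$ and $s$.
4. Extract $(\theta_{k+1},u_{k+1})$ admissibly, with $u_{k+1}\in\mathcal U_{k+1}$ and $\|u_{k+1}\|=1$.

Line 2 allows any inner solver and preconditioner, and line 3 any restart that keeps $u_k$. The statements below concern the steps before a possible stop.

## 4. Global convergence

The next lemma does not use that $p$ is square; this will be needed in Section 6.

**LEMMA 4.1.** *We have $B^2\le e$. The smallest backward error $\zeta_+$ of the trial pairs satisfies*
$$\zeta_+^2\le\zeta^2\Big(1-\frac\omega2\,\frac{h^2}{1+h^2}\Big). \tag{4.1}$$

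*Proof.* By (2.1) and $s\perp u$,
$$\|G(t)\|^2=|1+\beta t|^2\,(1+|\alpha t|^2)^l\,(1+|t|^2\|s\|^2)\ \zeta(\theta\oplus\alpha t,u+ts)^2. \tag{4.2}$$
Average over $|t|=1$, and use that backward errors are at most one. Parseval's identity and (3.1) give
$$\sum_j\|G_j\|^2\le(1+|\beta|^2)(1+|\alpha|^2)^l(1+\|s\|^2)\le e.$$

Next, average (4.2) over the $l+3$ values of $t$ in (3.4). Since $G$ has degree at most $l+2$, the discrete Parseval identity applies. By (3.2) and (3.3), the mean of the left-hand side is
$$\sum_jh^{2j}\|G_j\|^2\le\zeta^2+\eta^2\zeta^2h^2+B^2h^4\le\zeta^2\big(1+h^2-\tfrac\omega2h^2\big).$$
By (3.1), the mean of the right-hand side is at least
$$\zeta_+^2(1+|\beta|^2h^2)(1+|\alpha|^2h^2)^l(1+\|s\|^2h^2)\ge\zeta_+^2(1+h^2).$$
Comparing the two proves (4.1). □

**THEOREM 4.2.** *Let $|||p|||\le1$ and $0\le\eta<1$. For every starting pair, Algorithm 1 satisfies (1.3). In particular,*
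$$\zeta_k\le\frac1{1-\eta^2}\sqrt{\frac{13}k}\qquad(k\ge1),$$
*and every accumulation point of $(\theta_k,u_k)$ is an eigenpair, with eigenvalue in $\widehat{\mathbb C}$.*

*Proof.* Write $\zeta=\zeta_k$. From $B^2\le e$ and $\zeta\le1$ we get $h^2\ge\omega\zeta^2/(2e)$. Therefore
$$\frac{h^2}{1+h^2}\ge\frac{\omega\zeta^2}{2e+1}.$$
Since $4e+2<13$, Lemma 4.1 gives $\zeta_{k+1}^2\le\zeta^2(1-\omega^2\zeta^2/13)$. Taking reciprocals yields (1.3), and summing gives the bound. The last statement follows from the continuity of $\zeta$. □

The theorem also excludes stagnation of the search space.

**COROLLARY 4.3.** *If $(\theta,u)$ minimizes $\zeta$ over $\widehat{\mathbb C}\times\mathcal U$ and is not an eigenpair, then no $\eta$-correction at $(\theta,u)$ has $s\in\mathcal U$. Hence the unrestarted method with the minimal backward error extraction finds an exact eigenpair in at most $n$ steps.*

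*Proof.* If $s\in\mathcal U$, a trial pair would contradict the minimality. So after the first extraction the dimension increases in every step, until $\zeta=0$. □

A minimization over all targets may jump to a distant eigenvalue. When an eigenvalue near $\theta_0$ is wanted, one can use only the targets (3.4). Let
$$\Lambda_\varepsilon=\{\theta\in\widehat{\mathbb C}:\min_u\zeta(\theta,u)\le\varepsilon\}$$
be the pseudospectrum. Recall that $p$ is *regular* if $\det p\not\equiv0$.

**PROPOSITION 4.4.** *Let $p$ be regular, and let $\theta_{k+1}$ always be one of the targets in (3.4). Then $\theta_k$ reaches or converges to an eigenvalue in the connected component of $\Lambda_{4\zeta_0}$ that contains $\theta_0$.*

*Proof.* For $|t|\le h\le1/2$, Cauchy–Schwarz and (3.3) give
$$\|G(t)\|\le\zeta+\eta\zeta h+Bh^2(1-h^2)^{-1/2}\le2\zeta .$$
Also $|1+\beta t|\ge1/2$. By (4.2), the points $\theta\oplus\alpha t$ with $|t|\le h$ all lie in $\Lambda_{4\zeta}$.

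Let $C_k$ be the component of $\Lambda_{4\zeta_k}$ that contains $\theta_k$. It follows that $\theta_{k+1}\in C_k$, and so $C_{k+1}\subset C_k$. These sets are compact and connected. Their intersection is therefore a nonempty connected subset of the finite spectrum, that is, a single eigenvalue. □

## 5. Linear and quadratic convergence

The proof of Theorem 4.2 used only $B^2\le e$. We now show that $B=\mathcal O(\zeta)$ unless $p$ has approximate Jordan chains. Write
$$d:=P_0s+\alpha P_1u,\qquad \mu:=\sqrt l\,|\alpha|,\qquad N:=(\|s\|^2+\mu^2)^{1/2}.$$
Let $\kappa\in[1,\infty]$ be the smallest number such that
$$\mu\le\kappa\,\big(\|d\|+\zeta(\theta,u)\,N\big) \tag{5.1}$$
for all $\theta$, all unit $u$, all $s\perp u$, and all $\alpha$.

**THEOREM 5.1.** *If $|||p|||\le1$ and $\kappa<\infty$, then every step of Algorithm 1 satisfies*
$$\zeta_{k+1}^2\le\Big(1-\frac{(1-\eta^2)^2}{486\,\kappa^2}\Big)\zeta_k^2 .$$

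*Proof.* Parseval's identity on $|z|=l^{-1/2}$ and (2.1) give
$$\sum_jl^{-j}\|P_jx\|^2\le e\|x\|^2\quad\text{for all }x. \tag{5.2}$$
The coefficients of $R$ are $R_0=r$, $R_1=d$, and $R_j=\alpha^jP_ju+\alpha^{j-1}P_{j-1}s$, where $P_{l+1}=0$. Since $\mu\le1$, (5.2) implies
$$\Big(\sum_{j\ge2}\|R_j\|^2\Big)^{1/2}\le\sqrt e\,\mu(\mu+\|s\|)\le\sqrt{2e}\,\mu N .$$
Now $G_j=R_j+\beta R_{j-1}$, and $(1+|\beta|)N\le3/2$ by (3.1). Hence $B\le3.5\,\mu+\|d\|$.

By (3.2), $\|d\|\le(1+|\beta|)\zeta\le2\zeta$. Then (5.1) gives
$$\mu\le\kappa\zeta(1+|\beta|+N)\le(1+\sqrt2)\kappa\zeta .$$
So $B\le11\kappa\zeta$ and $h^2\ge\omega/(242\kappa^2)$. Substitution in (4.1) completes the proof. □

**PROPOSITION 5.2.**

*(a) If $p$ is regular and all its eigenvalues, including $\infty$, are semisimple, then $\kappa<\infty$.*

*(b) Let $p(\lambda)=(A-\lambda I)/\sqrt2$, where $\|A\|\le1$ and $X^{-1}AX$ is diagonal. Then $\kappa\le4c^2$, where $c=\|X\|\,\|X^{-1}\|$.*

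*Proof.* (a) Suppose not. Then there is a sequence of data with $N=1$ and $\mu/\varepsilon\to\infty$, where $\varepsilon=\|d\|+\zeta$. Thus $\varepsilon\to0$, and along a subsequence $\theta$ tends to an eigenvalue. Rotate this eigenvalue to $0$.

For a semisimple eigenvalue, $p(z)^{-1}$ has a simple pole, and $p'(0)x\notin\operatorname{range}p(0)$ for every nonzero $x\in\ker p(0)$; see [18]. The first property gives $\theta=\mathcal O(\varepsilon)$. Hence $P_0=p(0)+\mathcal O(\varepsilon)$, $P_1=p'(0)+\mathcal O(\varepsilon)$, and $u=x+\mathcal O(\varepsilon)$ with $x\in\ker p(0)$. It follows that
$$p(0)s+\alpha p'(0)x=\mathcal O(\varepsilon).$$
By the second property, the distance from $p'(0)x$ to $\operatorname{range}p(0)$ is bounded below. So $\alpha=\mathcal O(\varepsilon)$, a contradiction.

(b) Take $N=1$ and $\|X\|=1$. If $c\zeta>1/2$, then $|\alpha|\le1\le2c\zeta$. So assume $c\zeta\le1/2$.

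The matrices $D_j=X^{-1}P_jX$, $j=0,1$, are diagonal contractions with $D_0^*D_0+D_1^*D_1\succeq I/2$. Let $y=D_1X^{-1}u$. Since $\|X^{-1}u\|\ge1$ and $\|D_0X^{-1}u\|\le c\zeta$, we have
$$\|y\|^2\ge\tfrac12-c^2\zeta^2\ge\tfrac14,\qquad\|D_0^*y\|\le c\zeta .$$
Multiplying $X^{-1}d=D_0X^{-1}s+\alpha y$ by $y^*$ gives $|\alpha|\,\|y\|^2\le c\|d\|\,\|y\|+c^2\zeta$. Therefore $|\alpha|\le4c^2(\|d\|+\zeta)$. □

So for diagonalizable matrices the rate does not depend on eigenvalue gaps. For normal matrices it depends on $\eta$ only.

For completeness we add the local behavior. It follows from the usual inexact Newton argument [19], combined with a distance to ill-posedness in the spirit of [20]. Let $\Delta$ be the $|||\cdot|||$-distance from $p$ to the polynomials that are singular or have a multiple eigenvalue in $\widehat{\mathbb C}$.

**PROPOSITION 5.3.** *Suppose that $\Delta>0$ and that the extraction is also at least as good as the Newton pair. If $\zeta_k\le\Delta/6$, then*
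$$\zeta_{k+1}\le\eta\zeta_k+30\,\zeta_k^2/\Delta^2 .$$
*Hence, from every starting pair, the asymptotic convergence factor is at most $\eta$, and the convergence is quadratic for $\eta=0$.*

*Proof.* First let $N=1$, and add to $p_\theta$ the polynomial
$$q(z)=-ru^*-d\,(s^*+l\bar\alpha z\,u^*).$$
The row vector in parentheses has squared norm at most $1+l|z|^2\le(1+|z|^2)^l$, so $|||q|||\le\zeta+\|d\|$. The coefficients of the perturbed polynomial satisfy $\widetilde P_0u=0$ and $\widetilde P_0s+\alpha\widetilde P_1u=0$. It thus has two independent null vectors or a Jordan chain at $0$, and its determinant vanishes there to second order. By homogeneity, $\|d\|\ge(\Delta-\zeta)N$ in general.

On the other hand, (2.3) gives $\|d\|\le2\zeta|\beta|+\zeta N$. For $\zeta\le\Delta/6$ it follows that $N\le3\zeta|\beta|/\Delta$. So $\beta\neq0$, and we may rescale to $\beta=1$, with $N\le1/2$.

By (5.2) and Cauchy–Schwarz,
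$$\sum_{j\ge2}\|R_j\|\le\sqrt{2e}\,\mu N(1-\mu^2)^{-1/2}\le2.7N^2 .$$
The backward error of the Newton pair is therefore at most
$$\|R(1)\|\le\eta\zeta\sqrt{1+N^2}+2.7N^2\le\eta\zeta+3.2N^2 .$$
This proves the inequality. Theorem 4.2 shows that $\zeta_k\le\Delta/6$ holds eventually. □

## 6. Sharpness for restarted methods

We now show that exact solves, the best possible extraction, and a longer restart cycle do not improve the exponent in Theorem 4.2. The example is built while the method runs, as in the resisting oracle technique [21].

For a Euclidean space $\mathcal H$, consider the rectangular pencil
$$L(z)x=x'+zx'',\qquad x=(x',x'')\in\mathcal H\oplus\mathcal H .$$
It has $|||L|||=1$. Passing from $L$ to $L_\theta$ amounts to a unitary recombination of $x'$ and $x''$, so the pencil has this form at every $\theta$. We first construct one restart cycle.

**LEMMA 6.1.** *For each $m\ge1$ there are constants $K\ge1$, $C$, and $\rho_*>0$ with the following property. Let $u=(r,v)$ be a unit vector with $r\perp v$ and $0<\rho=\|r\|\le\rho_*$. Let $f_0,\dots,f_{m-1}$ be orthonormal, and orthogonal to $r$ and $v$. Put*
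$$M=3\sqrt K\rho,\qquad z_0=0,\qquad y_0=(-v,f_0),\qquad \mathcal X_j=\operatorname{span}(u,y_0,\dots,y_{j-1}).$$
*For $j=1,\dots,m$, let $(z_j,u_j)$ minimize $\zeta$ over $\widehat{\mathbb C}\times\mathcal X_j$, and for $j<m$ set*
$$y_j=(-Mf_{j-1}-z_jf_j,\ f_j).$$
*Then all $z_j$ are finite, and*
$$\rho^{-2}<\zeta(z_m,u_m)^{-2}\le\rho^{-2}+C .$$

*Proof.* Choose $K\ge 1$ so that every vector $c=(c_0,c_1,\dots)$ of length at most $m$ with $|c_{i+1}|\le2\cdot3^m|c_i|+|g_i|$ satisfies $\|c\|^2\le K(|c_0|^2+\|g\|^2)$. Write $\nu=\|v\|$. Choose $\rho_*\le1/10$ so small that $3^mM\le1$ and $6K\rho^2\le\nu^2$.

Let $x=\gamma u+\sum_{i<j}c_iy_i$, and define $(T(z)c)_i=(z-z_i)c_i-Mc_{i+1}$, with $c_j=0$. Then
$$\begin{aligned}\|L(z)x\|^2&=\rho^2|\gamma|^2+\nu^2|z\gamma-c_0|^2+\|T(z)c\|^2,\\ \|x\|^2&=|\gamma|^2+\nu^2|c_0|^2+\|T(0)c\|^2+\|c\|^2 .\end{aligned}\tag{6.1}$$
The triple $(y_0,1,0)$ is a $0$-correction at $(0,u)$. By Lemma 4.1, all the minima are therefore smaller than $\rho$.

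We prove $|z_j|\le3^jM$ by induction. The bounds for $i<j$ give $\|T(0)\|\le1$, so $\|x\|^2\le|\gamma|^2+3\|c\|^2$. If $|z|\ge3^jM$, they also give $\|T(z)c\|\ge|z|\,\|c\|/3$. Using $|z\gamma|^2\le2|z\gamma-c_0|^2+2\|c\|^2$, we find
$$\|L(z)x\|^2-\rho^2(1+|z|^2)\|x\|^2\ge(\nu^2-2\rho^2)|z\gamma-c_0|^2+\big((\tfrac19-3\rho^2)|z|^2-5\rho^2\big)\|c\|^2 .$$
This is nonnegative, since $|z|\ge9\rho$ and $\rho\le1/10$. So $\zeta\ge\rho$ for these $z$, and by continuity for $z=\infty$. This completes the induction.

For $|z|\le3^mM$, the choice of $K$ gives $\|c\|^2\le K(|c_0|^2+\|T(z)c\|^2/M^2)$. Hence
$$\|x\|^2\le(1+6K|z|^2)|\gamma|^2+6K|z\gamma-c_0|^2+3K\|T(z)c\|^2/M^2\le\rho^{-2}(1+6K|z|^2)\|L(z)x\|^2 .$$
Since $|z|\le1$, it follows that
$$\zeta(z,x)^{-2}\le\rho^{-2}(1+13K|z|^2)\le\rho^{-2}+13\cdot9^{m+1}K^2 .\qquad\square$$

**THEOREM 6.2.** *Consider Algorithm 1 with exact corrections and the minimal backward error extraction, restarted with only the current vector after every $m$ steps. There is a constant $c_m>0$ such that for every $k\ge1$ there are a regular square pencil with $|||p|||\le1$, a starting pair, and a choice among equal minimizers, for which*
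$$\zeta_k\ge c_m/\sqrt k .$$
*The matrices $p(\theta_0),\dots,p(\theta_k)$ are nonsingular, in the homogeneous sense, so the corrections are unique up to scaling.*

*Proof.* We concatenate $\lceil k/m\rceil$ cycles of Lemma 6.1, starting with $\rho=\rho_*$. Each cycle uses the coordinate centered at its initial target, and new vectors $f_i$ orthogonal to all previous ones. The lemma applies again after each cycle: minimality with respect to $z$ makes the two components of the new vector orthogonal in the new coordinate. At the end, $\zeta^{-2}\le\rho_*^{-2}+C\lceil k/m\rceil$. It remains to realize this process as a run on a square pencil.

Let $\mathcal W$ be the span of all vectors constructed before the current cycle, including its initial vector $u=(r,v)$. Let $\mathcal H_{\mathcal W}$ be the span of their components. We maintain $\dim\mathcal H_{\mathcal W}=\dim\mathcal W+1$, together with

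(i) $L(z)$ is injective on $\mathcal W$ for every $z\in\widehat{\mathbb C}$;

(ii) $v\notin L(0)\mathcal W$.

Initially $\mathcal W=\operatorname{span}(u)$, and these properties hold. By (i) and (ii), the polynomial $D(z)=\det[\,v,\ L(z)|_{\mathcal W}]$ has $D(0)\ne0$.

For $|\sigma|=1$, the expressions (6.1) are unchanged when $z,z_i,c_i$ are replaced by $\sigma z,\sigma z_i,\sigma^{i+1}c_i$. We may thus rotate all minimizers of a cycle by a common phase. Choose it so that $D(z_j)\neq0$ for $j=0,\dots,m$. We check (i) and (ii) for $\mathcal W+\mathcal X_m$.

For (i), suppose that $L(z)(w+\sum c_iy_i)=0$ with $w\in\mathcal W$. If $z$ is not among $z_0,\dots,z_{m-1}$, the components along the $f_i$ give $c=0$, and then $w=0$. Otherwise, the component in $\mathcal H_{\mathcal W}$ reads $L(z)w=c_0v$. Since $D(z)\ne0$, this gives $w=0$ and $c_0=0$. Then $T(z)c=0$ gives $c=0$.

If (ii) failed at $(z_m,u_m)$, we would have $u_m''=L(z_m)(w+\sum c_iy_i)$ for some $w\in\mathcal W$ and $c$. The component of $u_m''$ in $\mathcal H_{\mathcal W}$ is a multiple of $v$, so $D(z_m)\neq0$ forces $w=0$. There would then be a $0$-correction at $(z_m,u_m)$ with $s\in\mathcal X_m$. By Lemma 4.1 this contradicts minimality.

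After the last cycle, take $\mathcal H=\mathcal H_{\mathcal W}$. Choose $x_*\in\mathcal H\oplus\mathcal H$ with $L(\theta)x_*\notin L(\theta)\mathcal W$ for each of the finitely many targets $\theta$. Let $p$ be the restriction of $L$ to $\mathcal W+\operatorname{span}(x_*)$, written in orthonormal bases. It is square, has norm at most one, and by (i) is nonsingular at every target.

Finally, consider step $j$ of a cycle, $0\le j<m$, with $u_0=u$. By a dimension count, $L(z_j)$ maps $\mathcal X_{j+1}$ onto $\operatorname{span}(r,v,f_0,\dots,f_{j-1})$. This space contains both components of $u_j$. By Proposition 2.2(a), the exact correction therefore lies in $\mathcal X_{j+1}$, and by Corollary 4.3 it does not lie in $\mathcal X_j$. So the method generates exactly the spaces $\mathcal X_j$. □

The example also shows why harmonic Ritz values cannot replace the targets (3.4). In the first step, the harmonic extraction [3] with target $0$ uses the test space $\operatorname{span}(r,v)$. The projected pencil has a constant nonzero determinant, so both harmonic Ritz values are infinite. At $z=\infty$, every vector of $\mathcal X_1$ has backward error at least $1/\sqrt2$, however small $\rho$ is.

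## 7. Conclusions

If the target of the refined extraction is chosen by the backward error, inexact Jacobi–Davidson is globally convergent for every square matrix polynomial and every tolerance $\eta<1$ in (2.3). It reaches relative backward error $\varepsilon$ in at most $\lceil13(1-\eta^2)^{-2}\varepsilon^{-2}\rceil$ outer steps. The order $\varepsilon^{-2}$ is sharp for restarts with one vector after a fixed number of steps. For regular polynomials the convergence is linear when all eigenvalues are semisimple. When they are all simple, it is eventually quadratic if the solves are exact and the Newton pair is included.

The results do not bound the number of inner iterations or the effect of rounding errors, and we report no numerical experiments. Proposition 4.4 locates the limit in a pseudospectral component, but does not guarantee the eigenvalue closest to the initial target. The dimension-independent worst-case rate of the unrestarted method remains open; Theorem 4.2 gives an upper bound for it.
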